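# TRANSFORMERS ARE HARD AT FINITE PRECISION IF TRIANGLE COUNTING IS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saha, Xu, Ye, and Yu prove that, when $\omega>2$, extended arithmetic circuits need $LH\cdot N^{\omega-o(1)}$ gates to evaluate a transformer with $L$ layers, $H$ heads per layer, $N$ tokens, and width $\Theta(N)$. They ask for the same bound on the Word-RAM. Lin and Myrisiotis obtain it for machines that compute exactly with real numbers. We obtain it for the ordinary randomized Word-RAM, with $O(\log N)$-bit numbers and inverse-polynomial error. We assume that $\omega>2$ and that counting triangles in an $n$-vertex graph requires time $n^{\omega-o(1)}$. The weights are part of the input, and $LH$ is polynomially bounded.

Both earlier proofs differentiate the algorithm, which is impossible for a program on bits. We show how to remove that step in general. A well-conditioned reduction that recovers matrix products from a constant number of gradients of a function, using few other nonlinear gates, becomes a black-box reduction from triangle counting to evaluating the function. The resulting lifting principle is equivalent to our assumption on triangles.

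Under the same assumptions, and with $O(\log^2N)$ bits, hardness is also typical. The bound holds on average in every efficiently specified box of norm-bounded instances whose sides are at least inverse-polynomial. It also holds for a random initialization whose value weights are scaled by $1/(LH)$.

## 1 INTRODUCTION

A transformer of width $\Theta(N)$ on $N$ tokens can be evaluated one head at a time in $LH\cdot N^{\omega+o(1)}$ operations, where $\omega$ is the exponent of matrix multiplication. Its output has only $O(N^2)$ entries, so one might hope to share work among the heads. Saha et al. (2026) rule this out for circuits over $\{+,-,\times,/,\exp,\ln\}$ and leave the Word-RAM open. Lin & Myrisiotis (2026) extend the bound to *numerically-branched* algorithms, which may branch but must produce exact real outputs using the same six operations.

Neither result constrains an algorithm that returns a rounded answer. Both apply the theorem of Baur & Strassen (1983) to the computation itself, and then read $LH$ matrix products off the gradient. A program that manipulates bits has no gradient, and estimating one by finite differences takes a run for every input coordinate. For such programs, the known bounds were $LH\cdot N^{2-o(1)}$ and $N^{\omega-o(1)}$, each under an orthogonal-vectors hypothesis (Saha et al., 2026; Gupta et al., 2026).

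We prove the full bound $LH\cdot N^{\omega-o(1)}$ under a hypothesis on triangle counting. The proof turns the gradient argument into a reduction that only runs the algorithm.

### 1.1 Our Results

**The Model.** Algorithms are arbitrary randomized Word-RAM programs. Inputs and outputs are binary numbers with $p$ bits after the point. The *Triangle Counting Hypothesis* (TCH) says that no such program counts the triangles of an $n$-vertex graph in time $O(n^{\omega-\varepsilon})$ for any $\varepsilon>0$. In other words, the algorithm of Itai & Rodeh (1978) has the optimal exponent. TCH follows from the usual hypothesis for triangle detection.

**The Theorem.** A *derivative reduction* computes $r$ independent $N\times N$ matrix products from a constant number of gradients of a function $f$. It may use scalar gates, and it may use arbitrary affine maps free of charge. It is *well conditioned* if its sensitivities are polynomially bounded and efficiently computable.

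**Theorem 1.1** (Lifting derivative reductions, informal; Theorem 3.5 and Proposition 3.6). *Suppose $\omega>2$. TCH is equivalent to the following principle. Let $f$ have well-conditioned derivative reductions of $r$ products throughout a box. Suppose that its dimensions and the number of scalar gates are polynomially smaller than $rN^\omega$. Then evaluating $f$ with $O(\log N)$ bits on 99.9% of the box requires time $rN^{\omega-o(1)}$.*

**Consequences.** The *norm* of a transformer instance is the largest of three quantities: the maximum length of a token, the maximum spectral norm of a query or key matrix, and the *sum* of the spectral norms of all value matrices. The weights are part of the input, $LH\le N^{O(1)}$, and the width is between $2N$ and $O(N)$.

**Corollary 1.2** (Transformer evaluation, informal; Corollary 4.3). *Assume $\omega>2$ and TCH. Evaluating softmax transformers of norm at most 2 with $O(\log N)$ bits requires time $LH\cdot N^{\omega-o(1)}$. For $L\ge2$, this holds for a single entry of the last token's output.*

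This answers the question of Saha et al., conditionally on TCH. A matching algorithm exists for instances of bounded norm (Proposition 4.2). At slightly higher precision, the bound needs no special choice of weights or tokens.

**Theorem 1.3** (Hardness in every bounded region, informal; Theorem 4.5). *Assume $\omega>2$ and TCH. Take any efficiently specified box of instances, with sides at least inverse-polynomial, almost all of whose points have norm $O(1)$. Evaluating the transformer with $O(\log^2N)$ bits on all but a $1/\log^2N$ fraction of the box requires time $LH\cdot N^{\omega-o(1)}$.*

### 1.2 Our Techniques

A single evaluation cannot return $r$ matrix products, but it can carry the number $\sum_{k\le r}\operatorname{tr}(A_kB_kC_k)$. That number is already hard. The top levels of a fast matrix-multiplication algorithm express the triangle count of an $n$-vertex graph as a sum of about $(n/N)^\omega$ such traces.

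We therefore pair the outputs of a derivative reduction with the matrices $C_k$ and differentiate twice. The sum of traces becomes a sum of third *directional* derivatives, one for each gate. The term for a gradient of $f$ can be estimated from eight values of $f$. No gradient is ever computed.

The three directions are linear functions of $(A_k,B_k,C_k)_k$. These linear maps may be dense, and applying one could cost far more than $rN^\omega$. However, the same maps occur in every call. We take $n$ to be a large power of $N$ and apply the maps to all calls at once by rectangular matrix multiplication. The amortized cost is almost linear in their dimension.

For Theorem 1.3, we join a random point of the box to a hard instance by a line. The transformer is holomorphic near this line in a strip whose width does not depend on $N$, $L$, or $H$. Hence $O(\log N)$ values inside the box determine its value at the hard instance.

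### 1.3 Other Related Work

Baur–Strassen makes triangle counting and matrix multiplication equivalent for arithmetic circuits. Sheffield et al. (2026) discuss the lack of a Word-RAM counterpart and study limits on black-box reductions. We do not prove that counterpart. We show that the hardness of triangle counting alone replaces Baur–Strassen in a whole class of arguments.

Several ingredients are known.

- Splitting one product into many by a bilinear algorithm underlies the inequality of Schönhage (1981). Björklund & Kaski (2016) split the trace form in this way to distribute triangle counting.
- The identity for second derivatives is the second-order adjoint rule of automatic differentiation (Griewank & Walther, 2008).
- Musco et al. (2018) reduce triangle detection to accurate evaluation of spectral sums and determinants, using a cubic Taylor term.
- Reducing the worst case to the average case by interpolation goes back to Lipton (1991). Aaronson & Arkhipov (2013) use it for continuous distributions. Our change of variable follows Barvinok (2016).

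### 1.4 Discussion

Any proof of Corollary 1.2 must assume or establish that integer matrix multiplication takes time $n^{\omega-o(1)}$ on the Word-RAM, by Proposition 4.2. TCH makes the same assertion about the trace of a product of three matrices.

Several fine-grained hypotheses were refuted in 2026, including the Strong Exponential Time and $k$-Clique Hypotheses (see Bringmann & Gorbachev, 2026). We know of no refutation of TCH. Our reductions are unconditional, and Proposition 4.4 gives the bound that remains if triangle counting has a smaller exponent.

Lin & Myrisiotis conjecture that exponent $\omega$ survives inverse-polynomial error. For matrix multiplication, such a statement needs bounded words, because of a classical packing trick (see Pan, 2018). For nonnegative $O(\log N)$-bit integer matrices and a large enough power of two $\beta=N^{O(1)}$, the base-$\beta$ digits of
$$\sum_j\Big(\sum_iA_{ij}\beta^{i-1}\Big)\Big(\sum_kB_{jk}\beta^{N(k-1)}\Big)$$
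are the entries of $AB$. A numerically-branched machine forms this number in $O(N^2)$ steps and reads its bits with $O(N^2\log N)$ comparisons and arithmetic operations.

### 1.5 Open Problems

Can TCH be replaced in Corollary 1.2 by the hardness of integer matrix multiplication? What is the cost of finite-precision inference when the weights may be preprocessed? Does Theorem 1.3 hold with $O(\log N)$ bits, or for initializations of unbounded norm?

### 1.6 Paper Organization

Section 2 gives the definitions. Section 3 proves the lifting theorem and its converse. Section 4 treats transformers and determinants, and Section 5 concludes. Appendix A states the imported results, and Appendix B proves the stability lemma.

## 2 PRELIMINARIES

Write $[q]=\{1,\dots,q\}$. All objects are families indexed by $N$. The symbol poly denotes a quantity $N^{O(1)}$, and $\tilde O$ hides powers of $\log N$. Parameters such as $L,H,m,r,p$ are at most poly and are computable in time poly. We write $\nabla^kF(w)[\xi_1,\dots,\xi_k]$ for the mixed derivative of $F$ at $w$ in the directions $\xi_i$.

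Words have $\Theta(\log N)$ bits. An evaluation algorithm may use, free of charge, deterministic polynomial-time preprocessing that depends only on $N$. A task *requires time $sN^{-o(1)}$* if, for every $\varepsilon>0$, it has no algorithm with running time $O(sN^{-\varepsilon})$.

**Hypothesis 2.1** (TCH). For every $\varepsilon>0$, no randomized Word-RAM algorithm counts the triangles of every $n$-vertex graph, with success probability at least $2/3$, in time $O(n^{\omega-\varepsilon})$.

**Definition 2.2** (Evaluation). A *box* is a product of at most poly nonempty half-open intervals whose endpoints are $O(\log N)$-bit fixed-point numbers computable in time poly. The *$p$-bit grid* consists of the points with coordinates in $2^{-p}\mathbb Z$. A run on input $x$ *succeeds* if it returns $f(x)$ to within $2^{-p}$ in every coordinate.

An algorithm evaluates $f$ on a box *with $p$ bits and failure rate $\delta$* if it succeeds with probability at least $1-\delta$ on a uniformly random $p$-bit grid point of the box. It evaluates $f$ *on all* of a set if it succeeds with probability at least $2/3$ at each $p$-bit grid point of that set.

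**Definition 2.3** (Transformer). Let $2N\le m=O(N)$. An *instance* $x$ consists of a token matrix $X^{(0)}\in\mathbb R^{N\times m}$ and weights $W_{Q,k},W_{K,k},W_{V,k}\in\mathbb R^{m\times m}$ for the heads $k\in[LH]$. Each layer has $H$ heads. Layer $\ell$ maps $X=X^{(\ell-1)}$ to
$$X^{(\ell)}=X+\sum_{k\text{ in layer }\ell}\operatorname{softmax}\big((XW_{Q,k})(XW_{K,k})^\top\big)XW_{V,k},$$
with softmax taken row by row. Put $T(x)=X^{(L)}$. The *norm* of the instance is
$$\|x\|=\max\Big\{\max_i\|X^{(0)}_{i,:}\|_2,\ \max_k\|W_{Q,k}\|,\ \max_k\|W_{K,k}\|,\ \sum_k\|W_{V,k}\|\Big\},$$
where matrix norms are spectral.

This includes the architecture with identity perceptrons studied by Lin & Myrisiotis (2026).

## 3 THE LIFTING THEOREM

### 3.1 Derivative Reductions

Let $P\subseteq\mathbb R^D$ be a box. Let $f$ be a $C^4$ map from an open set containing $P$ to $\mathbb R^M$.

**Definition 3.1** (Derivative reduction). Consider a circuit whose input is a list $y=(A_k,B_k)_{k\in[r]}$ of $N\times N$ matrices. Each gate reads arbitrary affine functions of $y$ and of the outputs of earlier gates. There are two kinds of gate:

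- a *scalar gate* applies $\times$, $/$, $\exp$, or $\ln$;
- a *gradient gate* reads $(u,\lambda)\in\mathbb R^D\times\mathbb R^M$ and returns $\big(\nabla(\lambda\cdot f)(u),\,f(u)\big)$.

The circuit's outputs are affine in $y$ and the gate outputs. The circuit is a *derivative reduction of $r$ products at $x\in P$* if:

- it has $O(1)$ gradient gates, each of which reads $u=x$ when $y=0$;
- it outputs $(A_kB_k)_{k\in[r]}$ for all $y$ near $0$.

A gradient gate returns $\nabla F$ for the scalar function $F(u,\lambda)=\lambda\cdot f(u)$. A scalar gate with operation $\varphi$ has the same form: take $F(u,\lambda)=\lambda\varphi(u)$, feed it $\lambda=0$, and ignore the extra outputs. So every gate $j$ reads a vector $w_j(y)$ and returns $v_j(y)=\nabla F_j(w_j(y))$.

Let $J_j$ be the Jacobian of $w_j$ at $y=0$. Let $R_j$ be the Jacobian of the circuit's outputs, at $y=0$, with respect to a small vector added to $v_j$.

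**Definition 3.2** (Conditioning). A family of derivative reductions, one at each $x\in P$, is *well conditioned* if the following hold with constants independent of $x$.

(i) The entries of $w_j(0)$, $J_j$, and $R_j$ have absolute value at most poly. Given $x$ with $O(\log N)$-bit coordinates, one can list the gates and compute these entries to any prescribed inverse-polynomial accuracy in polynomial time.

(ii) At $y=0$, denominators and arguments of $\ln$ have absolute value at least $1/\mathrm{poly}$, and arguments of $\exp$ are at most $O(\log N)$.

(iii) The partial derivatives of $f$ of order at most 4 are bounded by poly on $P$.

### 3.2 From Gradients to Traces, and from Traces to Triangles

The first lemma removes the gradients. For triples $(A_k,B_k,C_k)_{k\in[r]}$, put $a=(A_k,0)_k$, $b=(0,B_k)_k$, and $c=(C_k^\top)_k$.

**Lemma 3.3.** *Every derivative reduction satisfies*
$$\sum_{k=1}^r\operatorname{tr}(A_kB_kC_k)=\sum_j\nabla^3F_j(w_j(0))\big[J_ja,\ J_jb,\ R_j^\top c\big].\tag{1}$$

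*Proof.* Let $\Phi$ be the map computed by the circuit. Up to affine functions of $y$, we have $w_j=\sum_{i<j}E_{ji}v_i$ and $\Phi=\sum_jO_jv_j$ for constant matrices $E_{ji}$ and $O_j$. Let a double prime denote the mixed derivative at $0$ in the directions $a,b$. The chain rule gives
$$w_j''=\sum_{i<j}E_{ji}v_i'',\qquad v_j''=\nabla^2F_j(w_j(0))\,w_j''+e_j,\qquad\Phi''=\sum_jO_jv_j'',$$
where $e_j=\nabla^3F_j(w_j(0))[J_ja,J_jb,\cdot\,]$.

The same triangular linear system describes the first-order response of the circuit when $e_j$ is added to each $v_j$. Hence $\Phi''=\sum_jR_je_j$. Since $\Phi$ is the product map near $0$, we also have $\Phi''=(A_kB_k)_k$. Taking the inner product with $c$ gives (1). □

The second lemma supplies the triples.

**Lemma 3.4.** *Fix $\gamma>0$, and let $n^{\Omega(1)}\le N\le n$ with $n$ large. From an $n$-vertex graph one can construct $O(\log n)$ lists, each of $K$ triples of $N\times N$ matrices with entries in $\{0,\dots,N\}$, where*
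$$(n/N)^2\le K=O\big((n/N)^{\omega+\gamma}\big).$$
*The construction takes time $\tilde O(KN^2)$. The triangle count can be recovered in polylogarithmic time from the sum of $\operatorname{tr}(ABC)$ over each list.*

*Proof.* By Theorem A.1, there are integers $q\ge2$ and $d\ge1$, and integer linear forms $\alpha_i,\beta_i,\chi_i$ on $q\times q$ matrices, with
$$d\operatorname{tr}(XYZ)=\sum_{i=1}^{K_0}\alpha_i(X)\beta_i(Y)\chi_i(Z),\qquad q^2\le K_0\le q^{\omega+\gamma}.$$
Apply these forms to the blocks of $q\times q$ block matrices. Comparing coefficients gives
$$d\operatorname{tr}(XYZ)=\sum_i\operatorname{tr}\big(\alpha_i(X)\beta_i(Y)\chi_i(Z)\big).$$

Pad the adjacency matrix $G$ to size $q^tN$, with $t$ minimal, and apply this identity recursively $t$ times to $(G,G,G)$. This writes $d^t\operatorname{tr}(G^3)$ as a sum of $K=K_0^t$ traces of triples of $N\times N$ matrices. Each level holds $O(KN^2)$ entries, because $K_0\ge q^2$.

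Run the recursion modulo each of the first $\lceil3\log_2n\rceil+1$ primes not dividing $d$. These primes are polylogarithmic in $n$, so they are at most $N$. Their product exceeds $n^3$. Chinese remaindering recovers $\operatorname{tr}(G^3)$, which is six times the triangle count. □

### 3.3 The Theorem

**Theorem 3.5** (Word-RAM lifting). *Suppose $\omega>2$. Let $f$ have well-conditioned derivative reductions of $r$ products on a box $P$, with at most $S$ scalar gates. Suppose $D+M+S=O(rN^{\omega-\varepsilon_0})$ for some $\varepsilon_0>0$.*

*There is a constant $c_0$ such that the following holds whenever $c_0\log N\le p\le\log^{O(1)}N$. Under TCH, evaluating $f$ on $P$ with $p$ bits and failure rate $10^{-3}$ requires time $rN^{\omega-o(1)}$.*

*Proof.* Suppose an algorithm $\mathcal A$ does this in time $O(rN^{\omega-\varepsilon})$. Decrease $\varepsilon$ so that
$$Z:=rN^2+D+M+S=O(rN^{\omega-\varepsilon}).$$
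A *group* is a list of $r$ triples with entries in $\{0,\dots,N\}$. Its *value* is the integer on the left of (1).

We choose parameters $p_0,\sigma,\theta,c_0$, in that order. In the error bounds of Steps 1 and 2, the exponent hidden in poly depends on none of them, nor on $\mathcal A$ or $\varepsilon$.

**Step 1. A base point.** Partition $P$ into cubes of side $\sigma$, an inverse-polynomial power of two. Choose one cube $Q$ uniformly, and let $x$ be its center. By Markov's inequality, with probability at least $9/10$ the failure rate of $\mathcal A$ on $Q$ is at most $1/100$. Assume this event.

For the reduction at $x$, compute the following as multiples of $2^{-p_0}$, to within $2^{-p_0}$:

- all matrices $J_j$ and $R_j$;
- the vector $\lambda$ read by each gradient gate at $y=0$;
- the constant-size tensor $\nabla^3F_j(w_j(0))$ of each scalar gate.

By Definition 3.2 this takes polynomial time, and using the rounded quantities changes the right side of (1) by at most $\mathrm{poly}\cdot2^{-p_0}$. Fix $p_0=O(\log N)$ so that the change is at most $1/4$. We use the rounded quantities from now on.

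**Step 2. Evaluating the terms.** Suppose the directions $J_ja$, $J_jb$, $R_j^\top c$ of a group are known. Their entries are multiples of $2^{-p_0}$ and are bounded by poly. The term of a scalar gate then takes constant time.

For a gradient gate, call the three directions $\xi_1,\xi_2,\xi_3\in\mathbb R^{D+M}$. Draw a uniform $p$-bit grid point $z\in Q$. For a power of two $\theta$, consider
$$\Delta=\theta^{-3}\sum_{I\subseteq[3]}(-1)^{3-|I|}F\Big((z,\lambda)+\theta\sum_{i\in I}\xi_i\Big),\qquad F(u,\lambda)=\lambda\cdot f(u).$$
This needs $f$ at eight translates of $z$. They lie on the $p$-bit grid when $p\ge p_0+\log_2(1/\theta)$.

Each translate leaves $Q$ with probability at most $\mathrm{poly}\cdot\theta/\sigma$. Translation is injective, so the probability that it stays in $Q$ and $\mathcal A$ fails on it is at most $1/100$. If a translate leaves $Q$, the trial returns $0$.

Suppose all eight translates lie in $Q$ and all eight runs succeed. By the fundamental theorem of calculus, $\Delta$ is the average of $\nabla^3F[\xi_1,\xi_2,\xi_3]$ over the parallelepiped with these eight vertices. The $u$-coordinates of that parallelepiped stay in the convex set $Q$. By Definition 3.2(iii), the computed estimate therefore differs from $\nabla^3F(x,\lambda)[\xi_1,\xi_2,\xi_3]$ by at most
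$$\mathrm{poly}\cdot\big(\sigma+\theta+2^{-p}\theta^{-3}\big).$$

Choose $\sigma$, then $\theta$, then $c_0$, so that these errors sum to less than $1/4$ over the gradient gates and each translate leaves $Q$ with probability at most $1/100$. A trial is then accurate with probability at least $1-16/100$. The median of $O(\log N)$ independent trials reduces the failure probability to any required inverse polynomial.

Summing the terms and rounding gives the exact value of the group. Given the directions, this takes time $\tilde O(rN^{\omega-\varepsilon})$.

**Step 3. Computing the directions.** The directions are the image of the group under one fixed matrix with $O(Z)$ rows and columns. After scaling by $2^{p_0}$, its entries are $O(\log N)$-bit integers.

Since $Z\le\mathrm{poly}$, there is a constant $\gamma_1>0$ with $Z^{1+\gamma_1}=O(rN^{\omega-\varepsilon/2})$. By Theorem A.2, there is a constant $\kappa$ such that this matrix can be applied to any batch of at least $Z^\kappa$ groups in time $O(Z^{1+\gamma_1})$ per group. The values of such a batch therefore cost $\tilde O(rN^{\omega-\varepsilon/2})$ each.

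**Step 4. Counting triangles.** Given an $n$-vertex graph, set $N=\lceil n^{1/s}\rceil$. Choose the constant $s$ so large that all preprocessing takes time $O(n)$ and $(n/N)^2/r\ge Z^\kappa$.

Apply Lemma 3.4 with $\gamma=\varepsilon/(4s)$. Cut each list into $\lceil K/r\rceil$ groups, padding with zeros, and compute their values. The total time is
$$\tilde O\big(KN^{\omega-\varepsilon/2}\big)\le\tilde O\big(n^{\omega+\gamma}N^{-\varepsilon/2}\big)=\tilde O\big(n^{\omega-\varepsilon/(4s)}\big).$$
All values are correct with probability at least $9/10-o(1)$. This contradicts TCH. □

No weaker assumption suffices for the general statement.

**Proposition 3.6** (Converse). *Suppose $\omega>2$ and TCH fails. Then some $f$ satisfies the conditions of Theorem 3.5 with $r=1$ and, for some $\varepsilon>0$, can be evaluated at every polylogarithmic precision in time $O(N^{\omega-\varepsilon})$.*

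*Proof.* Take $f(A,B,C)=\operatorname{tr}(ABC)$ on $[0,1)^{3N^2}$. At the base point $(A^\circ,B^\circ,C^\circ)$, one gradient gate reading $(A^\circ+A,B^\circ+B,C^\circ)$ and $\lambda=1$ returns the entries of $(A^\circ+A)(B^\circ+B)$. Subtracting an affine function leaves $AB$. The matrices $J_j,R_j$ have entries in $\{0,1\}$, so the reductions are well conditioned.

Expanding a $p$-bit input in binary writes $f$ as a weighted sum of $p^3$ triangle counts in tripartite graphs on $3N$ vertices. Apply the fast counting algorithm to each, repeating it to reduce the error probability. □

## 4 FROM DERIVATIVE REDUCTIONS TO TRANSFORMER EVALUATION

### 4.1 Stability and the Upper Bound

The formulas of Definition 2.3 make sense for complex instances whenever the softmax denominators are nonzero. Transposes are not conjugated.

**Lemma 4.1** (Stability). *For every $\Gamma\ge1$ there are $\delta_0\in(0,1)$ and $C$, depending only on $\Gamma$, with the following properties. Let $x$ be a real instance with $\|x\|\le\Gamma$. Then all rows of all $X^{(\ell)}$ have length at most $\Gamma e^\Gamma$.*

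*Evaluate a complex instance $x'$, allowing an error of length at most $\eta$ in each row after each layer. If $\|x'-x\|+L\eta\le\delta_0$, then no denominator vanishes, and each output row is within $C(\|x'-x\|+L\eta)$ of the corresponding row of $T(x)$.*

The proof is in Appendix B.

**Proposition 4.2.** *For constant $\Gamma$ and $p\le\log^{O(1)}N$, one can evaluate $T$ with $p$ bits on all instances of norm at most $\Gamma$ using $O(LH)$ products of $m\times m$ integer matrices with polylogarithmic-length entries, and $\tilde O(LHN^2)$ further time. The total is $O(LH\cdot N^{\omega+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* By Lemma 4.1, it suffices to compute each layer with error $2^{-p}/\mathrm{poly}$. All scores are $O(1)$, so fixed-point arithmetic with $O(p+\log N)$ bits achieves this. Each head needs a constant number of matrix products and $O(N^2)$ scalar operations. □

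### 4.2 The Machine Lower Bound

The construction below is a variant of that of Saha et al. (2026). Its extraction is valid at every base point, as in Lin & Myrisiotis (2026).

**Corollary 4.3** (restatement of Corollary 1.2). *Assume $\omega>2$ and TCH. For a sufficiently large constant $c_1$, evaluating $T$ with $\lceil c_1\log N\rceil$ bits on all instances of norm at most 2 requires time $LH\cdot N^{\omega-o(1)}$. If $L\ge2$, the same holds for the single entry $T(x)_{N,N+2}$.*

*Proof.* Put $r=LH$ and $\nu=2^{-\lceil\log_2r\rceil}$. For each head, take variable matrices $A_k,B_k$ of size $N-2$ and $C_k$ of size $N$. Let $\bar A_k,\bar B_k$ be the first two, padded with zeros to size $N$. Let $P$ be the box in which every variable lies in $[0,2^{-\lceil\log_2N\rceil})$.

Define an instance as follows, with all unspecified entries zero:

- $X^{(0)}=(I_N\mid0)$;
- the first $N$ rows of $W_{Q,k}$ are $(\bar A_k\mid C_k\mid0)$;
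- the first $N$ rows of $W_{K,k}$ are $(\bar B_k^\top\mid I_N\mid0)$;
- $W_{V,k}$ has the entry $\nu$ at position $(N,N+1)$.

On $P$ this instance has norm at most 2. The heads read only the first $N$ columns and write only column $N+1$. So head $k$ has attention matrix $\Pi_k=\operatorname{softmax}(\bar A_k\bar B_k+C_k)$, whatever its layer. Column $N+1$ of the output sums to $\nu f$, where
$$f=\sum_{k=1}^r\sum_{i=1}^N\Pi_k[i,N].$$

For $j<N$, put
$$g_{kij}:=-\frac{\partial f}{\partial C_k[i,j]}=\Pi_k[i,N]\,\Pi_k[i,j].$$
Column $N-1$ of $\bar A_k\bar B_k$ is zero. Thus, for $i,j\le N-2$,
$$(A_kB_k)_{ij}=\ln g_{kij}-\ln g_{k,i,N-1}-C_k[i,j]+C_k[i,N-1].\tag{2}$$

At a base point $(A^\circ,B^\circ,C^\circ)\in P$, let one gradient gate read $(A^\circ+A,B^\circ+B,C^\circ)$ and $\lambda=1$. Apply (2), and subtract the affine function $A_k^\circ B_k^\circ+A_k^\circ B_k+A_kB_k^\circ$. This is a derivative reduction of $r$ products of size $N-2$, with at most $rN^2$ scalar gates.

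It remains to check conditioning. Scores on $P$ are $O(1)$, so every $g_{kij}$ is $\Theta(N^{-2})$. Derivatives of $f$ of bounded order are explicit polynomials of bounded degree, with polynomially many terms, in the variables and the entries of the $\Pi_k$. Up to sign, the entries of the $J_j$ are $0$, $1$, or second derivatives of $f$. Those of the $R_j$ are $0$, $1$, or reciprocals of the $g_{kij}$. So Definition 3.2 holds.

An algorithm for $T$ evaluates $f$ with a loss of $O(\log N)$ bits and $O(LHN^2)$ extra time. Repetition and medians lower its failure rate to $10^{-3}$. Theorem 3.5, with $N-2$ in place of $N$, gives the bound.

For $L\ge2$, use only the first $L-1$ layers, so that $r=(L-1)H\ge LH/2$. In the last layer, set every weight to zero except for an entry 1 at position $(N+1,N+2)$ of one value matrix. That head averages column $N+1$, so $T(x)_{N,N+2}=\nu f/N$. The norm is still at most 2. □

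At the base point $0$ the directions are simple enough that batching is unnecessary. This gives an explicit trade-off that assumes neither TCH nor $\omega>2$.

**Proposition 4.4.** *Let $LH=\Theta(N^h)$ and $t\ge h+2$, and let $c_1$ be sufficiently large in terms of $h$. Suppose $T$ can be evaluated with $\lceil c_1\log N\rceil$ bits on all instances of norm at most 2 in time $O(N^t)$. Then, for every $\varepsilon>0$, triangles can be counted in time $O(n^{\omega t/(\omega+h)+\varepsilon})$.*

*Proof.* Use the same $f$, with $r=LH$. Given $r$ triples $(A_k,B_k,C_k)$ of size $N-2$, pad $C_k^\top$ with zeros to size $N$. Then alter column $N-1$ so that every row sums to zero, and call the result $\hat C_k$.

When the last score of a row is zero, its last attention probability is $1/\sum_je^{s_j}$. At $s=0$, the mixed derivative of this function in directions $u,v$ is
$$-N^{-2}\sum_ju_jv_j+2N^{-3}\Big(\sum_ju_j\Big)\Big(\sum_jv_j\Big).$$
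Take for $u$ and $v$ corresponding rows of $\bar A_k\bar B_k$ and $\hat C_k$. The second term vanishes, and summing over rows and heads gives
$$\nabla^3f(0)\big[(A,0,0),(0,B,0),(0,0,\hat C)\big]=-N^{-2}\sum_k\operatorname{tr}(A_kB_kC_k).$$
For integer entries at most $N$, the finite difference of Step 2 recovers this sum from eight evaluations near $0$.

Apply Lemma 3.4 with block size $N-2=\lceil n^{(\omega+\gamma)/(\omega+\gamma+h)}\rceil$. Each list has $O(r)$ triples, so the total time, including repetitions, is $\tilde O(N^t)$. Now take $\gamma$ small enough. □

### 4.3 Hardness in Every Bounded Region

**Theorem 4.5** (restatement of Theorem 1.3). *Assume $\omega>2$ and TCH. Let $P$ be a box in the space of all token and weight coordinates. Suppose that, for a constant $\Gamma$, a uniformly random point of $P$ has norm at most $\Gamma$ with probability $1-o(1)$. For a sufficiently large constant $c_2$, evaluating $T$ on $P$ with $p=\lceil c_2\log^2N\rceil$ bits and failure rate $1/\log^2N$ requires time $LH\cdot N^{\omega-o(1)}$.*

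*Proof.* Let $D=O(LHN^2)$ be the number of coordinates. Let $x^*$ be any instance of norm at most 2, given with the $O(\log N)$ bits of Corollary 4.3. We compute $T(x^*)$ to the accuracy required there, with probability $1-o(1)$, using $O(\log N)$ runs of an algorithm for $P$ and $\tilde O(D)$ further time. Since $\omega>2$, this proves the theorem.

**Step 1. A line to $x^*$.** Partition $P$ into cubes of inverse-polynomial side $\sigma\le1/D$. Choose a uniform cube $Q$, with center $x_Q$, and a uniform $p$-bit grid point $z\in Q$.

A vector with entries at most $\sigma$ in absolute value has norm at most $D\sigma$. So, with probability $1-o(1)$, all points of $Q$ have norm at most $\Gamma+1$. Call such a cube *good*, and suppose $Q$ is good. Put
$$v=x^*-x_Q,\qquad G(t)=T(z+tv).$$
Then $\|v\|\le\Gamma+3$, and $\|z+tv\|\le3\Gamma+7$ for $t\in[-1,2]$.

Apply Lemma 4.1 with the bound $3\Gamma+7$. There is a rational constant $\delta\in(0,1)$ such that every entry of $G$ is holomorphic and $O(1)$ on
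$$\Omega=\{t:-1<\operatorname{Re}t<2,\ |\operatorname{Im}t|<\delta\}.$$
The lemma also shows that $G(1)$ is within $O(D\sigma)$ of $T(x^*)$. Fix $\sigma$ so that this is at most a third of the permitted error.

**Step 2. Extrapolation.** Put $\kappa=\delta/2$, $\mu=1-e^{-1/\kappa}$, and $\rho=(1+1/\mu)/2>1$. Define
$$\psi(w)=-\kappa\ln(1-\mu w).$$
Then $\psi(0)=0$ and $\psi(1)=1$, and convexity gives $0\le\psi(w)\le w$ on $[0,1]$.

For $|w|\le\rho$, the number $1-\mu w$ has positive real part and modulus between $(1-\mu)/2$ and $2$. Hence
$$-\kappa\ln2\le\operatorname{Re}\psi(w)\le1+\kappa\ln2,\qquad|\operatorname{Im}\psi(w)|<\kappa\pi/2,$$
and so $\psi(w)\in\Omega$. Thus $g=G\circ\psi$ is holomorphic near the disc $|w|\le\rho$, has entries $O(1)$ on it, and satisfies $g(1)=G(1)$.

Let $\theta$ be a power of two of order $\sigma/(DN)$. Interpolate $g$ by a polynomial of degree at most $d$ at the nodes $w_j=j\theta/d$, for $0\le j\le d$. For large $N$ we have $\rho-\theta\ge(1+\rho)/2$. By Theorem A.3, the error at $w=1$ is
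$$O\big(((1+\rho)/2)^{-d}\big).$$
Some $d=O(\log N)$ makes this at most a third of the permitted error.

The value of the interpolant at 1 is a linear combination of the $g(w_j)$. Its Lagrange coefficients have absolute value at most $(d/\theta)^d=2^{O(\log^2N)}$. For large $c_2$, it therefore suffices to know each $g(w_j)$ to within $O(D2^{-p})$.

**Step 3. The queries.** Compute a $p$-bit grid vector $s_j$ within $2^{-p}$ of $\psi(w_j)v$ in every coordinate, and run the algorithm at $z+s_j$. By Lemma 4.1, a successful run gives $g(w_j)$ to within $O(D2^{-p})$.

The shift $s_j$ depends on $Q$ but not on $z$, and its entries are $O(\theta)$. Given a good $Q$, the query leaves $Q$ with probability $O(D\theta/\sigma)=O(1/N)$. The probability that it stays in $Q$ and the run fails is at most the failure rate on $Q$.

Average over $Q$ and take a union bound over the queries. The total failure probability is at most
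$$o(1)+(d+1)\big(1/\log^2N+O(1/N)\big)=o(1).$$
All numbers have polylogarithmic length, so the additional work is $\tilde O(D)$. □

**Remark 4.6** (Two families of boxes). The theorem applies to every sufficiently small inverse-polynomial cube around an efficiently computable instance of bounded norm, after rounding its center.

It also applies to a random initialization. Take powers of two $s=\Theta(m^{-1/2})$ and $s'=\Theta(s/(LH))$. Draw token, query, and key entries independently and uniformly from $[-s,s)$, and value entries from $[-s',s')$. By Theorem A.4 and a union bound, the norm is $O(1)$ with probability $1-o(1)$.

### 4.4 Determinants

The classical Baur–Strassen argument for the determinant lifts as well, and gives a direct-sum bound for a single output number.

**Corollary 4.7.** *Assume $\omega>2$ and TCH. Let $P$ be a box of $r$-tuples of invertible $3N\times3N$ matrices whose inverses have polynomially bounded entries. For a sufficiently large constant $c$, evaluating $\sum_{k\le r}\ln|\det U_k|$ on $P$ with $\lceil c\log N\rceil$ bits and failure rate $10^{-3}$ requires time $rN^{\omega-o(1)}$.*

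*Proof.* Let $Y_k$ be the $3\times3$ block matrix with $A_k$ in block $(1,2)$, $B_k$ in block $(2,3)$, and zeros elsewhere. At the base point $(U_k^\circ)_k$, let one gradient gate read $U_k=U_k^\circ(I-Y_k)$ and $\lambda=1$. It returns the entries of every $U_k^{-1}$. Block $(1,3)$ of
$$U_k^{-1}U_k^\circ=I+Y_k+Y_k^2$$
is $A_kB_k$.

No scalar gate is needed. The nonzero entries of $J_j$ and $R_j$ are, up to sign, entries of the $U_k^\circ$. The target is bounded by poly, and its derivatives of bounded order are polynomials of bounded size in the entries of the inverses. Theorem 3.5 applies. □

## 5 CONCLUSION

Assume $\omega>2$. Well-conditioned derivative reductions of the size allowed in Theorem 3.5 all lift to the finite-precision Word-RAM exactly when triangle counting has exponent $\omega$. In that case, evaluating the heads of a norm-bounded transformer of width between $2N$ and $O(N)$ one at a time is optimal up to a factor $N^{o(1)}$, when the weights are part of the input. This holds in the worst case with $O(\log N)$ bits, and on average in every box of bounded norm with $O(\log^2N)$ bits.

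## REFERENCES

Scott Aaronson and Alex Arkhipov. The computational complexity of linear optics. *Theory of Computing*, 9:143–252, 2013.

Alexander Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

Walter Baur and Volker Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22(3):317–330, 1983.

Andreas Björklund and Petteri Kaski. How proofs are prepared at Camelot. In *PODC*, 2016. arXiv:1602.01295.

Karl Bringmann and Egor Gorbachev. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.

Peter Bürgisser, Michael Clausen, and M. Amin Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

Andreas Griewank and Andrea Walther. *Evaluating Derivatives*. SIAM, 2nd edition, 2008.

Shreya Gupta, Boyang Huang, Barna Saha, Yinzhan Xu, and Christopher Ye. Subquadratic algorithms and hardness for attention with any temperature. In *ICLR*, 2026.

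Alon Itai and Michael Rodeh. Finding a minimum circuit in a graph. *SIAM Journal on Computing*, 7(4):413–423, 1978.

Yaohui Lin and Dimitrios Myrisiotis. Transformers are hard for machines, not only for circuits. arXiv:2612.33089, 2026.

Richard J. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, DIMACS Series, volume 2, 1991.

Grazia Lotti and Francesco Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23(2):171–185, 1983.

Cameron Musco, Praneeth Netrapalli, Aaron Sidford, Shashanka Ubaru, and David P. Woodruff. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. In *ITCS*, 2018.

Victor Y. Pan. Fast feasible and unfeasible matrix multiplication. arXiv:1804.04102, 2018.

Barna Saha, Yinzhan Xu, Christopher Ye, and Hantao Yu. On the computational hardness of transformers. In *STOC*, 2026. arXiv:2603.11332.

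Arnold Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10(3):434–455, 1981.

Nathan Sheffield, Virginia Vassilevska Williams, and Zoe Xi. The limits of black-box reductions for all-pairs triangle detection. arXiv:2608.19092, 2026.

Lloyd N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

Przemysław Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A IMPORTED RESULTS

**Theorem A.1** (see Bürgisser et al., 1997, Chapter 15). *The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb R$. For every $\gamma>0$, there is $q\ge2$ such that the trilinear form $\operatorname{tr}(XYZ)$ on $q\times q$ matrices has rank over $\mathbb Q$ between $q^2$ and $q^{\omega+\gamma}$.*

**Theorem A.2** (after Lotti & Romani, 1983). *For every $\gamma>0$ there is an integer $\kappa$ with the following property. A $Z\times Z$ integer matrix can be applied to $K\ge Z^\kappa$ integer vectors in Word-RAM time $O(KZ^{1+\gamma})$, when all entries have $O(\log Z)$ bits.*

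Lotti and Romani prove that $\omega(1,1,\kappa)-\kappa\to1$, where $\omega(1,1,\kappa)$ is the exponent of multiplying a $Z\times Z$ matrix by a $Z\times Z^\kappa$ matrix. Uznański (2026) gives the explicit bound $\omega(1,1,\kappa)\le\kappa+1+1/(4\kappa)$ for $\kappa\ge1$. To obtain the stated form, split the vectors into batches of $Z^\kappa$ and apply a fixed rational bilinear algorithm recursively. The depth is $O(\log Z)$, so after denominators are cleared all intermediate integers have $O(\log Z)$ bits.

**Theorem A.3** (Hermite's formula; see Trefethen, 2013, Chapter 11). *Let $g$ be holomorphic near the disc $|w|\le\rho$, where $\rho>1$. Let $g_d$ be the polynomial of degree at most $d$ interpolating $g$ at distinct interior points $w_0,\dots,w_d$. Then*
$$g(1)-g_d(1)=\frac1{2\pi i}\oint_{|w|=\rho}\frac{g(w)}{w-1}\prod_{j=0}^d\frac{1-w_j}{w-w_j}\,dw.$$

**Theorem A.4** (Vershynin, 2018, Theorem 4.4.5). *An $m\times m$ matrix with independent mean-zero entries of absolute value at most $s$ has spectral norm $O(s\sqrt m)$ with probability at least $1-2e^{-m}$.*

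## B PROOFS FOR SECTION 4

*Proof of Lemma 4.1.* Let $v_\ell$ be the sum of $\|W_{V,k}\|$ over the heads of layer $\ell$. For a real instance, attention rows are probability vectors. So layer $\ell$ multiplies the maximum row length by at most $1+v_\ell$. Since $\sum_\ell v_\ell\le\Gamma$, all rows have length at most $\Gamma e^\Gamma$.

Put $\delta=\|x'-x\|$. Let $v_\ell'$ be the sum of $\|W'_{V,k}-W_{V,k}\|$ over layer $\ell$, so that $\sum_\ell v'_\ell\le\delta$. Let $E_\ell$ be $\delta$ plus the largest distance between corresponding rows of the two evaluations after layer $\ell$. Then $E_0\le2\delta$. The constants $C_1,C_2\ge1$ below depend only on $\Gamma$.

If $E_{\ell-1}\le1$, corresponding scores in layer $\ell$ differ by at most $\zeta:=C_1E_{\ell-1}$. Suppose $\zeta\le1/4$. Let $\pi$ be a real attention row whose scores change by $\zeta_1,\dots,\zeta_N$. The new row is
$$\pi'_j=\frac{\pi_je^{\zeta_j}}{\sum_i\pi_ie^{\zeta_i}}.$$
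Every $e^{\zeta_j}$ is within $2\zeta\le1/2$ of $1$, and hence so is the denominator. The denominator is therefore nonzero, and $|\pi'_j-\pi_j|\le8\zeta\pi_j$. Thus $\|\pi'-\pi\|_1\le8\zeta$ and $\|\pi'\|_1\le3$.

An output row of a head with value matrix $W$ changes by
$$\pi'X'W'-\pi XW=(\pi'-\pi)XW+\pi'(X'-X)W+\pi'X'(W'-W).$$
This has length at most $C_2(E_{\ell-1}\|W\|+\|W'-W\|)$. Summing over the heads of the layer gives
$$E_\ell\le(1+C_2v_\ell)E_{\ell-1}+C_2v'_\ell+\eta.$$
As long as $E_0,\dots,E_{\ell-1}\le1/(4C_1)$, iteration yields
$$E_\ell\le e^{C_2\Gamma}\big((2+C_2)\delta+L\eta\big)\le C(\delta+L\eta),\qquad C:=(2+C_2)e^{C_2\Gamma}.$$
Take $\delta_0=1/(4C_1C)$. The condition $E_\ell\le1/(4C_1)$ then holds for every $\ell$ by induction, and the case $\ell=L$ gives the stated bound. □
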